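# A SHORT PROOF OF NOTAY'S UPPER EIGENVALUE BOUNDS FOR MODIFIED INCOMPLETE FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notay's three upper eigenvalue bounds for modified incomplete factorizations are derived, under their original assumptions and with singular matrices included, from one elementary lemma. The lemma splits the quadratic forms involved into local means and local variances. We also recover his conditions under which the factorization of an irreducible Stieltjes matrix needs no perturbation, path lengths being measured in the graph of the triangular factor. Two of the resulting constants are improved.

**Key words.** Preconditioning, modified incomplete factorization, Stieltjes matrices, eigenvalue bounds

## 1. Introduction.

Let $Au=b$ be a sparse linear system with a symmetric nonnegative definite matrix, to be solved by conjugate gradients with a positive definite preconditioner $B$. The usual estimate of the number of iterations depends on the ratio of the extreme nonzero eigenvalues of $B^{-1}A$. When $B$ is a modified incomplete factorization, the largest of them, $\nu_{\max}(B^{-1}A)$, is controlled by increasing some of the pivots.

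The main result of Notay [13] consists of three bounds on this eigenvalue, Theorems 1–3 below. The first goes back to Beauwens and Quenon [4] (see also [5]) and is quoted from [11] without proof. The second extends a lemma of Axelsson and Eijkhout [1], and the third a result of Magolu and Notay [10]. Each bound yields a rule for the pivots, called a strategy. Each also comes with a "property", which gives conditions under which no pivot is increased, together with an explicit interval containing the spectrum.

We prove all six statements without importing any result on incomplete factorizations or M-matrices. Row $i$ of the triangular factor depends on a vector $z$ only through $z_i$ and a weighted mean of $z$ over the successors of $i$. Separating this mean from the corresponding variance $v_i$ gives

$$z^tAz\le w+\sum_i v_i,\qquad z^tBz\ge w+\sum_i t_iv_i, \tag{1.1}$$

where $w\ge0$ is the same in both inequalities and $t_i$ measures the diagonal dominance of row $i$. The gain over [13] varies with the statement.

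- The bound of Theorem 1 is read off from (1.1). So is its restriction to common precursors, since a single value has no variance.
- Theorems 2 and 3 follow from the first inequality, without the matrix identity and the definiteness criterion for Stieltjes matrices used in [13]. Their original proofs were already short, however, and we keep the same completed square and change of variables. For these two statements taken alone, we offer a streamlining and no new idea.
- Properties 1 and 2 need only a brief induction, of the kind introduced by Beauwens [2]. The more general lemma of [13, Appendix] and its auxiliary matrix $\Delta$ are avoided.
- The bound of Property 3 no longer passes through the matrix of Theorem 3 and its Neumann series. One telescoping sum gives the optimal constant $\ell+1$ in place of $\ell+2$, where $\ell$ is the length of a longest increasing path in the graph of the factor. For large $\ell$, the same sum nearly halves the bound of Property 2.

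Comparing quadratic forms edge by edge is classical in this subject [7] and underlies support-graph analysis [6]. The second inequality of (1.1) is related to the splittings of $B$ used by Beauwens and his coauthors [2, 5], and to the nodewise estimates of [8]. The telescoping is the familiar device for discrete Hardy inequalities. Other bounds in terms of path lengths or numbers of blocks appear in [3, 9, 12]. Except for [13], these comparisons rest on abstracts and recollection, and we claim no priority for the improved constants.

**General terminology and notation.** Vectors and matrices are real, and inequalities between them hold componentwise. We write $e=(1,\dots,1)^t$, and $\sigma$ and $\rho$ for the spectrum and spectral radius. "Regular" means invertible. A Stieltjes matrix is symmetric and nonnegative definite, with nonpositive offdiagonal entries. If $P$ is diagonal with entries $p_i$, then $P^+$ is diagonal with entries $p_i^+=1/p_i$, or $0$ where $p_i=0$. The zero matrix of order one is not regarded as irreducible.

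## 2. Modified incomplete factorizations and their row sums.

The general assumptions of [13] are in force throughout.

**(GA)** *The matrix $A$ is symmetric and nonnegative definite. We have $B=U^tP^+U$ and $U=P-F$, where $P\ge0$ is diagonal and $F=(f_{ij})\ge0$ is strictly upper triangular, with $f_{ij}\ge-a_{ij}$ for $i<j$. A vector $x>0$ satisfies $Px\ge Fx$ and $Bx\ge Ax\ge0$.*

Put $E=F^t$, and let $X$ be the diagonal matrix with $Xe=x$. Replacing $A,U,x$ by $XAX,XUX,e$ changes none of the hypotheses or conclusions below. *We therefore take $x=e$ in all proofs and algorithms*, and write

$$a_i=(Ae)_i,\qquad f_i=(Fe)_i,\qquad c_i=(Ee)_i,\qquad s_i=p_i-f_i,\qquad t_i=s_i/p_i .$$

All these numbers are nonnegative. If $p_i=0$, row $i$ of $U$ vanishes and we set $t_i=1$. Then $Be=U^t(t_1,\dots,t_n)^t$, that is,

$$s_i=(Be)_i+\sum_{j<i}t_jf_{ji}. \tag{2.1}$$

We shall also use the following expansion, valid for any symmetric matrix $H$:

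$$z^tHz=\sum_i(He)_iz_i^2-\sum_{i<j}h_{ij}(z_i-z_j)^2. \tag{2.2}$$

The theorems apply to any matrices satisfying (GA). The algorithms and properties concern the following construction. Given a Stieltjes matrix $A$ with $Ae\ge0$ and a fill-in pattern $\beta_{ij}\in\{0,1\}$, compute for $i=1,\dots,n$

$$f_{ij}=-a_{ij}+\beta_{ij}\sum_{r<i}p_r^+f_{ri}f_{rj}\qquad(j>i), \tag{2.3}$$

$$p_i^{(0)}=f_i+a_i+\sum_{j<i}t_jf_{ji}, \tag{2.4}$$

and choose a pivot $p_i\ge p_i^{(0)}$. By induction, $f_{ij}\ge-a_{ij}\ge0$ and $p_i\ge f_i$. By (2.1), $(Be)_i-a_i=p_i-p_i^{(0)}$. Thus (GA) holds, and $p_i^{(0)}$ is the pivot that preserves the $i$th row sum, as in [13].

The factorization is *unperturbed* if $p_i=p_i^{(0)}$ for all $i$. In that case $A-B$ has zero row sums, and its entries above the diagonal are $-(1-\beta_{ij})\sum_{r<i}p_r^+f_{ri}f_{rj}\le0$. It is then nonnegative definite by (2.2), so

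$$\sigma(B^{-1}A)\subset[1,\infty)\quad\text{if $B$ is unperturbed and regular.} \tag{2.5}$$

## 3. Graph notation and local averages.

If $f_{ij}>0$, we call $i$ a *precursor* of $j$, and $j$ a *successor* of $i$. The set $Pc(U)$ of *common precursors* consists of the nodes with at least two successors. An *increasing path* moves at each step to a successor. Let $\ell_i$ be the greatest length of such a path ending at $i$, and let $\ell=\max_i\ell_i$.

These notions refer to the graph of $U$. Properties 2 and 3 of [13] are printed with the increasing length of $A$, but their proofs follow paths in the graph of $U$, and we adopt that reading. The two graphs coincide when there is no fill-in. With fill-in, Property 3 is false for the graph of $A$ (see the Appendix), and we make no claim about Property 2 for that graph.

Given a vector $z$, define its mean and its unnormalized variance over the successors of $i$ by

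$$\mu_i=\frac1{f_i}\sum_jf_{ij}z_j,\qquad v_i=\sum_jf_{ij}(z_j-\mu_i)^2=\sum_jf_{ij}z_j^2-f_i\mu_i^2,$$

with $\mu_i=0$ if $f_i=0$. Clearly $v_i\ge0$, and $v_i=0$ for $i\notin Pc(U)$. Put also

$$w=\sum_ia_iz_i^2+\sum_if_i(z_i-\mu_i)^2,\qquad Q=\sum_ia_iz_i^2+\sum_{i<j}f_{ij}(z_i-z_j)^2 .$$

**LEMMA 1.** *Under (GA) with $x=e$, every vector $z$ satisfies*

$$z^tAz\le Q=w+\sum_iv_i,\qquad z^tBz\ge w+\sum_it_iv_i .$$

*Proof.* The inequality $z^tAz\le Q$ holds term by term, by (2.2) and $-a_{ij}\le f_{ij}$. The expression for $Q$ follows from $\sum_jf_{ij}(z_i-z_j)^2=f_i(z_i-\mu_i)^2+v_i$.

Row $i$ of $U$ contributes to $z^tBz$ the amount

$$p_i^+(p_iz_i-f_i\mu_i)^2=f_i(z_i-\mu_i)^2+s_iz_i^2-t_if_i\mu_i^2 .$$

By (2.1) and $Be\ge Ae$,

$$\sum_is_iz_i^2\ge\sum_ia_iz_i^2+\sum_it_i\sum_jf_{ij}z_j^2 .$$

Summing the contributions of the rows gives the second inequality. □

## 4. The three perturbed strategies.

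We keep the numbering of [13], where Strategy no 1 is the unperturbed factorization. Each algorithm below specifies the pivots in the construction of Section 2. It enforces the inequality assumed in the preceding theorem, whose conclusion therefore holds whenever $A$ is irreducible. This gives Corollaries 1–3 of [13].

### Strategy no 2.

**THEOREM 1.** *Let (GA) hold, with $A$ irreducible and $Pc(U)$ nonempty. Let $0<\tau<1$, and suppose that $(Fx)_i\le\tau(Px)_i$ for every $i\in Pc(U)$. Then $B$ is regular and*

$$\nu_{\max}(B^{-1}A)\le\frac1{1-\tau}.$$

*Proof.* We have $t_i\ge1-\tau$ wherever $v_i\ne0$. Hence, by Lemma 1,

$$z^tBz\ge(1-\tau)Q\ge(1-\tau)\,z^tAz .$$

For regularity, suppose that $Bz=0$. Then $z^tAz=Q=0$. Since $z^tAz\le Q$ holds term by term, every term $a_{ij}(z_i-z_j)^2$ vanishes, and $z$ is constant by irreducibility. A row $i\in Pc(U)$ now contributes $(s_iz_i)^2/p_i$ to $z^tBz$, with $s_i>0$. Thus $z=0$. □

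**ALGORITHM 1.** *Given $0<\tau<1$, take $p_i=\max(p_i^{(0)},f_i/\tau)$ for $i\in Pc(U)$, and $p_i=p_i^{(0)}$ otherwise.*

**PROPERTY 1.** *Apply Algorithm 1 to an irreducible $A$, and assume $Pc(U)\neq\emptyset$. Let $S$ consist of $Pc(U)$ and all nodes from which an increasing path leads to $Pc(U)$, and put $\ell_S=\max_{i\in S}\ell_i$. Suppose that, for some $k\ge0$,*

$$((F-E)x)_i\le(k+\ell_i+1)(Ax)_i \tag{4.1}$$

*for all $i\in S$, and that $\tau\ge1-1/(k+\ell_S+2)$. Then the factorization is unperturbed and $\sigma(B^{-1}A)\subset[1,k+\ell_S+2]$.*

*Proof.* Put $m_i=k+\ell_i+1$. We claim that, for $i\in S$,

$$p_i^{(0)}\ \ge\ f_i+a_i+\frac{c_i}{m_i}\ \ge\ \Big(1+\frac1{m_i}\Big)f_i . \tag{4.2}$$

The second inequality is (4.1). For the first, use induction on $i$. Every precursor $j$ of $i$ lies in $S$, and (4.2) for $j$ gives $t_j\ge1/(m_j+1)\ge1/m_i$. Inserting this in (2.4) proves the claim.

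Hence $f_i\le\tau_0p_i^{(0)}$ on $S$, where $\tau_0=1-1/(k+\ell_S+2)\le\tau$, and no pivot is increased. Apply Theorem 1 with $\tau_0$, and then (2.5). □

### Strategy no 3.

Put $g_i=a_i+f_i+c_i=((A+F+E)e)_i$. Expanding the squares in $Q$ turns the first inequality of Lemma 1 into

$$z^tAz\le\sum_ig_iz_i^2-2z^tFz. \tag{4.3}$$

The offdiagonal entries of $A+F+E$ are nonnegative, so $g_i\ge a_{ii}$. If $A$ is irreducible, then $a_{ii}>0$, because a nonnegative definite matrix with a zero diagonal entry has a zero row. The hypotheses of the next two theorems therefore force $p_i>0$ for all $i$, which proves in both cases that $B$ is regular.

**THEOREM 2.** *Let (GA) hold, with $A$ irreducible. Let $\lambda>\frac12$, and suppose that $(A+F+E)x\le(2-1/\lambda)Px$. Then $B$ is regular and*

$$\nu_{\max}(B^{-1}A)\le\lambda .$$

*Proof.* By (4.3) and the inequality of arithmetic and geometric means,

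$$z^tAz\le\sum_i\Big(2z_i(Uz)_i-\frac{p_i}{\lambda}z_i^2\Big)\le\sum_i\frac{\lambda}{p_i}(Uz)_i^2=\lambda\,z^tBz.\qquad\square$$

**ALGORITHM 2.** *Given $\lambda>\frac12$, take $p_i=\max\big(p_i^{(0)},\,g_i/(2-1/\lambda)\big)$.*

**PROPERTY 2.** *Apply Algorithm 2 to an irreducible $A$. Suppose that (4.1) holds at every node for some $k\ge0$, that*

$$(E-F)x\le Ax, \tag{4.4}$$

*and that $\lambda\ge\lambda_0=\frac12(k+\ell+2)$. Then the factorization is unperturbed and $\sigma(B^{-1}A)\subset[1,\lambda_0]$.*

*Proof.* The induction for (4.2) used nothing about the choice of pivots except $p_j\ge p_j^{(0)}$, so it now applies at every node. Since $c_i\le f_i+a_i$ and $m_i\ge1$,

$$p_i^{(0)}\ge f_i+a_i+\frac{c_i}{m_i}\ge\frac12\Big(1+\frac1{m_i}\Big)g_i .$$

Thus $g_i\le\big(2-\frac{2}{m_i+1}\big)p_i^{(0)}\le(2-1/\lambda_0)p_i^{(0)}$, and no pivot is increased. Apply Theorem 2 with $\lambda_0$, and then (2.5). □

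### Strategy no 4.

**THEOREM 3.** *Let (GA) hold, with $A$ irreducible, and suppose that $(A+F+E)x\le2Px$. Then $B$ is regular. With $T=(I-P^{-1/2}FP^{-1/2})^{-1}$ and $M=T+T^t$, every vector $y>0$ satisfies*

$$\nu_{\max}(B^{-1}A)\le\rho(M)\le\max_i\frac{(My)_i}{y_i}.$$

*Proof.* Put $\zeta=P^{-1/2}Uz$, so that $T\zeta=P^{1/2}z$ and $\zeta^t\zeta=z^tBz$. By (4.3),

$$z^tAz\le2z^tUz=\zeta^tM\zeta\le\rho(M)\,z^tBz .$$

Back substitution shows that $T\ge0$. The maximum in the statement is therefore the row-sum norm of $Y^{-1}MY$, where $Y$ is diagonal with $Ye=y$. This norm is at least $\rho(M)$. □

**ALGORITHM 3.** *Take $p_i=\max(p_i^{(0)},g_i/2)$.*

**PROPERTY 3.** *Apply Algorithm 3 to an irreducible $A$, and suppose that (4.4) holds. Then the factorization is unperturbed and $\sigma(B^{-1}A)\subset[1,\ell+1]$.*

*Proof.* Since $g_i/2\le f_i+a_i\le p_i^{(0)}$, no pivot is increased. As $B$ is regular, (2.5) applies.

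Put $d_i=\ell-\ell_i$, and let $\sum'$ run over the nodes with $f_i>0$. If $j$ is a successor of $i$, then $d_i\ge d_j+1\ge1$. For such $i$, the Cauchy–Schwarz inequality gives $z_i^2/(d_i+1)\le(z_i-\mu_i)^2+\mu_i^2/d_i$. Consequently,

$${\sum_i}'\frac1{d_i}\sum_jf_{ij}z_j^2\ \le\ \sum_j\frac{c_jz_j^2}{d_j+1}\ \le\ \sum_i\frac{(a_i+f_i)z_i^2}{d_i+1}\ \le\ w+{\sum_i}'\frac{f_i\mu_i^2}{d_i},$$

that is,

$${\sum_i}'\frac{v_i}{d_i}\le w. \tag{4.5}$$

In particular $\sum_iv_i\le\ell w$, and Lemma 1 gives $z^tAz\le(\ell+1)w\le(\ell+1)\,z^tBz$. □

This completes the proof of the six statements. The last step discarded the terms $t_iv_i$. Keeping them improves Property 2 whenever $\ell\ge1$.

**PROPERTY 4.** *Under the assumptions of Property 2, and with $L=k+\ell+2$,*

$$\nu_{\max}(B^{-1}A)\le K=\frac{(L+1)^2}{4L}.$$

*Proof.* Inequality (4.5) used only (4.4), so it holds here. By (4.2), $t_i\ge1/(L-d_i)$ whenever $f_i>0$. Since $K\ge1$, Lemma 1 and (4.5) give

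$$K\,z^tBz-z^tAz\ \ge\ {\sum_i}'\Big(\frac{K-1}{d_i}+\frac{K}{L-d_i}-1\Big)v_i\ =\ {\sum_i}'\frac{KL-(d_i+1)(L-d_i)}{d_i(L-d_i)}\,v_i .$$

Each numerator is nonnegative, because $(d_i+1)(L-d_i)\le(L+1)^2/4$. □

## 5. Examples.

In both examples, $x=e$ and $\beta=0$.

**Optimality of Property 3.** Take the tridiagonal matrix $(-1,2,-1)$ of order $2\ell+1$, with $\ell\ge1$, and renumber its nodes from the middle outwards. Condition (4.4) holds. The middle pivot is $2$ and all the others are $1$.

Let $z$ vanish at the middle node and equal $\pm(\ell+1-j)$ at distance $j\ge1$ from it, with opposite signs on the two sides. Then $z^tAz=2\ell(\ell+1)$ and $z^tBz=2\ell$, so the bound $\ell+1$ is attained.

**The five-point Laplacian.** Take Dirichlet conditions on the unit square, mesh size $h$, and the lexicographic ordering. Here $f_i,c_i\le2$ and $a_i=4-f_i-c_i$, so $|f_i-c_i|\le a_i$. Thus (4.1) and (4.4) hold with $k=0$, and $\ell=2h^{-1}-4$.

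For $h^{-1}=192$, Property 2 bounds the condition number by $191$, and Property 4 by $96.01$. The computed value reported in [13, Table 1] is $62.7$.

## Appendix.

We show that, with fill-in, (4.4) does not imply $\nu_{\max}(B^{-1}A)\le\ell(A)+2$, where $\ell(A)$ is the greatest length of an increasing path in the graph of $A$.

A *branch* has nodes $(r,j)$ for $1\le r\le N$ and $0\le j\le m$, together with a last node $(N+1,0)$, all ordered lexicographically. The edge weights $-a_{ij}$ are $2^{-j}$ between $(r,j-1)$ and $(r,j)$, and $\frac12$ between $(r,0)$ and $(r+1,0)$. Take two branches and a root, numbered first, which is joined with weight $1$ to both nodes $(1,0)$. Let the row sums of $A$ be $2^{-m}$ at the nodes $(r,m)$, $1$ at the two last nodes, and $0$ elsewhere. Then $A$ is an irreducible Stieltjes matrix with $\ell(A)=N+m$.

Allow fill-in only between $(r,j)$ and $(r+1,0)$ in the same branch, for $1\le j<m$. By induction in (2.3) and (2.4), a node $(r,j)$ with $r\le N$ and $j<m$ has unperturbed pivot $2^{-j}$ and two successors, each of weight $2^{-j-1}$. A node $(r,m)$ has pivot $2^{-m}$ and no successor. Every row satisfies $c_i\le f_i+a_i$, so (4.4) holds and Algorithm 3 returns this factor.

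Let $z$ vanish at the root and equal $\pm(N+1-r)$ at $(r,j)$, with opposite signs on the two branches. The two edges at the root give $z^tAz\ge2N^2$, whereas

$$z^tBz\le2N\Big(\sum_{j=0}^{m-1}2^{-j-2}+2^{-m}N^2\Big)\le N\big(1+2^{1-m}N^2\big).$$

For $N=32$ and $m=14$, this yields $\nu_{\max}(B^{-1}A)>56$, while $\ell(A)+2=48$.

## REFERENCES

[1] O. AXELSSON AND V. EIJKHOUT, *Robust vectorizable preconditioners for three-dimensional elliptic difference equations with anisotropy*, in Algorithms and Applications on Vector and Parallel Computers, North-Holland, Amsterdam, 1987, pp. 279–306.

[2] R. BEAUWENS, *Upper eigenvalue bounds for pencils of matrices*, Lin. Alg. Appl., 62 (1984), pp. 87–104.

[3] ——, *Approximate factorizations with S/P consistently ordered M-factors*, BIT, 29 (1989), pp. 658–681.

[4] R. BEAUWENS AND L. QUENON, *Existence criteria for partial matrix factorizations in iterative methods*, SIAM J. Numer. Anal., 13 (1976), pp. 615–643.

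[5] R. BEAUWENS AND R. WILMET, *Conditioning analysis of positive definite matrices by approximate factorizations*, J. Comput. Appl. Math., 26 (1989), pp. 257–269.

[6] M. BERN, J. R. GILBERT, B. HENDRICKSON, N. NGUYEN AND S. TOLEDO, *Support-graph preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 930–951.

[7] I. GUSTAFSSON, *A class of first order factorization methods*, BIT, 18 (1978), pp. 142–156.

[8] G. HWANG ET AL., *Localized estimation of condition numbers for MILU preconditioners on a graph*, preprint.

[9] H. LU AND O. AXELSSON, *Conditioning analysis of block incomplete factorizations and its application to elliptic equations*, Numer. Math., 78 (1997), pp. 189–209.

[10] M. MAGOLU AND Y. NOTAY, *On the conditioning analysis of block approximate factorization methods*, Lin. Alg. Appl., 154–156 (1991), pp. 583–599.

[11] Y. NOTAY, *Incomplete factorization of singular linear systems*, BIT, 29 (1989), pp. 682–702.

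[12] ——, *Conditioning analysis of modified block incomplete factorizations*, Lin. Alg. Appl., 154–156 (1991), pp. 711–722.

[13] ——, *Upper eigenvalue bounds and related modified incomplete factorization strategies*, in Iterative Methods in Linear Algebra, R. Beauwens and P. de Groen, eds., North-Holland, Amsterdam, 1992.
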